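# Commitment, Efficiency, and Spite: When Misspecified Models Invade a Rational Society

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Libgober (2025) give sufficient conditions for a misspecified model to invade a population of correctly specified agents who play one of finitely many symmetric games. We give a necessary and sufficient condition. It covers compact strategy spaces with continuous primitives, provided that each game has a symmetric equilibrium and that the games generate different data at every strategy profile. No model invades exactly when, in each game, the best symmetric equilibrium pays the optimistic Stackelberg payoff, is efficient among symmetric profiles, and leaves no room for arbitrarily cheap spite. Stackelberg identifiability and uniqueness of best responses are not needed. If realized payoffs also take at least three values at every profile, one parameter per game suffices to implement any game-contingent best-response function. Some families of $2k$ games can be invaded with $k$ parameters and no fewer. For finite games with at least three realized payoffs at every profile, we also characterize invasion by finite models without any identifiability assumption.

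## 1 Introduction

An agent who misreads her data may still prosper, because her opponents adjust to the behavior that her mistake produces. He and Libgober (2025), henceforth HL, study this possibility in an evolutionary framework. Their Theorem 1 has two parts. The first constructs a misspecified model that invades a correctly specified population whenever commitment is valuable in some stage game. The second gives a geometric condition under which, for some distribution over stage games, no model with a single dogmatic belief invades.

Both parts give sufficient conditions only. The first also requires finitely many strategies, unique Stackelberg strategies with unique best responses, and two identifiability assumptions. Which of these restrictions matter? Is a rational society safe once commitment is worthless? When one belief is too few for an invader, how many are needed? This paper takes up these questions, keeping HL's equilibrium concept and their definition of fragility.

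### 1.1 Summary of the Setup

Agents are matched in pairs to play a symmetric game that depends on an unobserved *situation*. There are finitely many situations, each with a symmetric Nash equilibrium. The strategy space is compact and the primitives are continuous.

A *model* is a set of parameters, each of which is a conjecture about how strategy profiles generate consequences. Agents believe the parameters that fit their own data best, and they optimize against those beliefs. The residents' model consists of the true processes. An entrant model *invades* if, at every sufficiently small population share, an equilibrium exists and entrants earn strictly more than residents in all equilibria.

### 1.2 Three Routes to Invasion

Our main result keeps one of HL's identifiability assumptions, namely that different situations generate different data at every profile. Under this assumption, Theorem 1 shows that invasion is possible if and only if some situation offers one of three opportunities.

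1. *Commitment.* Some strategy, met by a rational response, pays more than the best symmetric equilibrium.
2. *Efficiency.* Some symmetric profile pays more than the best symmetric equilibrium.
3. *Spite.* An entrant can harm a rational opponent at a cost that is an arbitrarily small fraction of the harm.

When an opportunity exists, a single model invades under every full-support distribution over situations. The commitment case alone contains the first part of HL's theorem. It dispenses with Stackelberg identifiability, the uniqueness assumptions and finiteness of the strategy space. It also secures the Stackelberg payoff with ties broken in the entrant's favor, which is the most that any model can earn against the residents.

For finite games, Proposition 1 gives the corresponding exact conditions for finite models and for dogmatic models. The latter turns the second part of HL's theorem into an equivalence.

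### 1.3 The Size of the Invader and the Role of Identifiability

The model that proves Theorem 1 is large. A much smaller one is available when realized payoffs take at least three values at every profile. Under the same identifiability assumption, Theorem 2 then implements any situation-contingent best-response function with one parameter per situation. Each parameter is the unique best fit in its own situation at every profile. In finite games, Bayesian beliefs therefore converge to it however the agents play.

Theorem 3 shows that the number of parameters an invader needs can grow linearly with the number of situations. For each $k\ge2$ there is an environment with $2k$ situations whose smallest invading model has exactly $k$ parameters. HL's separation of dogmatic from flexible models is the first level of this hierarchy.

Theorem 4 drops the remaining identifiability assumption. For finite games with at least three realized payoffs at every profile, it reduces invasion by finite models to a finite comparison of payoffs.

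### 1.4 Related Literature

The closest work is HL, together with its predecessor, He and Libgober (2022). We take from them the framework and the idea that misinference can tailor a commitment to the situation. Their equilibrium concept builds on Berk (1966) and Esponda and Pouzo (2016). Fudenberg and Lanzani (2023) and Frick, Iijima, and Ishii (2024) compare misspecifications by their payoffs in single-agent problems.

Each of the three forces is familiar from evolutionary game theory. Heifetz, Shannon, and Spiegel (2007) study the commitment value of distorted payoffs, and Heller and Winter (2020) that of distorted beliefs. The efficiency route is a version of Robson's (1990) secret handshake. Dekel, Ely, and Yilankaya (2007) use the handshake to show that stable outcomes under observable preferences are efficient, and they show that efficient strict equilibria are stable. Schaffer (1988) shows that selection on relative payoffs can favor spite. Our contribution is to show that these forces exactly characterize fragility in HL's sense. The difficulty is that the entrant must win in *every* equilibrium without observing the situation.

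Our constructions also borrow from work on learning. Beliefs that are overturned by the data they generate appear in Nyarko (1991). Fudenberg, Lanzani, and Strack (2021) stress the role of optimality against all best-fitting parameters. Bohren and Hauser (2024) ask which updating rules have a misspecified-model representation, whereas Theorem 2 asks which long-run behaviors do. Its proof uses the moment-constrained likelihood problem behind empirical likelihood (Owen, 1988).

## 2 Environment and Stability Concept

We work in HL's environments with strategic certainty, in which agents know their opponents' equilibrium strategies.

### 2.1 Objective Primitives

The strategy space $\mathbb A$ is a compact metric space. The set of situations $\mathcal G$ has $n<\infty$ elements. Consequences lie in a metrizable space $\mathbb Y$, and $\pi:\mathbb Y\to\mathbb R$ is a Borel utility function.

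By a *distribution* we mean a probability measure $Q$ on $\mathbb Y$ that has a density with respect to a fixed reference measure and a finite *mean* $m(Q)=\int\pi\,dQ$. Let $\underline\pi$ and $\bar\pi$ be the infimum and supremum of $m$, possibly infinite. We assume that $I=(\underline\pi,\bar\pi)$ is nonempty.

A profile $s=(a,b)$ lists the agent's own strategy first. In situation $G$ it generates her consequence from the distribution $P^G_s$, and her expected payoff is $u_G(s)=m(P^G_s)$. We assume that $u_G$ is continuous and that $s\mapsto P_s^G$ is weakly continuous. Both assumptions are vacuous when $\mathbb A$ is finite.

Write $\mathrm{BR}_G(a)=\arg\max_b u_G(b,a)$. As in HL's theorem, each situation has a symmetric Nash equilibrium in $\mathbb A\times\mathbb A$. Let $(r_G,r_G)$ be the best one, and put

$$
v_G^{\mathrm{NE}}=u_G(r_G,r_G),\qquad
v_G^*=\max_{a\in\mathbb A,\ b\in \mathrm{BR}_G(a)}u_G(a,b),\qquad
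e_G=\max_{c\in\mathbb A}u_G(c,c).
$$

Thus $v_G^*$ is the optimistic Stackelberg payoff and $e_G$ is the best symmetric payoff. Both are at least $v_G^{\mathrm{NE}}$.

### 2.2 Models and Parameters

Let $K_s^G(Q)=D_{KL}(P_s^G\,\|\,Q)$ denote the Kullback–Leibler divergence. A *parameter* $F$ assigns a distribution $F(s)$, its *entry* at $s$, to each profile. Following HL, we require two things of it.

- The density of $F(a,b)$ is positive at every consequence that an agent playing $a$ can observe.
- The divergences $K_s^G(F(s))$ are finite.

The true processes $s\mapsto P^G_s$ are assumed to be parameters. Hence true distributions that share the same own strategy have the same null sets.

A *model* is a set $\mathcal F$ of parameters, and it is a *singleton* if it has one element. As in HL's definition, parameters need not be continuous in the profile and models need not be compact. Indexing a model by a discrete metric space satisfies HL's measurability requirement. The residents hold the *minimal correctly specified* model, which consists of the true processes.

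### 2.3 Equilibrium Zeitgeists

Entrants hold a model $\mathcal F$ and make up a share $\epsilon\in(0,1)$ of society. In a given situation, residents play $r$ against residents and $b$ against entrants. Entrants play $a$ against residents and $c$ against entrants. We call $t=(a,b,c)$ a *play*.

The model $\mathcal F$ *sustains* $t$ in $G$ at $\epsilon$ if some belief concentrated on the minimizers over $\mathcal F$ of

$$
(1-\epsilon)K^G_{ab}(F(a,b))+\epsilon K^G_{cc}(F(c,c)) \tag{1}
$$

makes $a$ a subjective best response to $b$, and $c$ a subjective best response to $c$.

The residents face the analogous requirement. Some belief concentrated on the minimizers over their model of $(1-\epsilon)K^G_{rr}(F(r,r))+\epsilon K^G_{ba}(F(b,a))$ must make $r$ a best response to $r$, and $b$ a best response to $a$.

An *equilibrium zeitgeist* (EZ) specifies, for every situation, strategies and beliefs that meet both requirements. No condition links different situations, so EZs can be assembled one situation at a time.

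### 2.4 Evolutionary Fragility

Given $q\in\Delta(\mathcal G)$, the entrants' *advantage* in an EZ is their expected payoff minus that of the residents. It is the $q$-average over situations of

$$
(1-\epsilon)\,[u_G(a,b)-u_G(r,r)]+\epsilon\,[u_G(c,c)-u_G(b,a)].
$$

**Definition 1.** The model $\mathcal F$ *invades* under $q$ if, for all sufficiently small $\epsilon>0$, an EZ exists and the advantage is strictly positive in every EZ.

In HL's terms, the minimal correctly specified model is then *evolutionarily fragile* against $\mathcal F$.

**Definition 2.** *Situation identifiability* holds if $P_s^G\ne P_s^{G'}$ for every profile $s$ and all $G\neq G'$.

Under situation identifiability the residents always believe the truth. Their requirement then says that $(r,r)$ is a Nash equilibrium and that $b\in\mathrm{BR}_G(a)$. We call a play with $b\in\mathrm{BR}_G(a)$ *feasible* in $G$. The choice of $r$ least favorable to the entrants is $r_G$, which gives

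$$
\Delta_G(t,\epsilon)=(1-\epsilon)\,[u_G(a,b)-v_G^{\mathrm{NE}}]+\epsilon\,[u_G(c,c)-u_G(b,a)]. \tag{2}
$$

So $\mathcal F$ invades if and only if, for all small $\epsilon$, it sustains a feasible play in each situation and $\sum_Gq_G\Delta_G(t_G,\epsilon)>0$ for every selection $(t_G)$ of such plays.

## 3 Illustrative Example

HL's *Stackelberg identifiability* requires that the Stackelberg strategy of one situation, when met by a rational response, generate different data in any other situation. To see why an entrant can do without it, we change one number in their Example 1.

There are two consequences, with utilities $1$ and $0$. The tables give the row player's probability of the good consequence. The bold entry is $0.14$ in HL.

| $G_1$ | 1 | 2 | 3 |
|---|---|---|---|
| 1 | 0.10 | 0.10 | 0.10 |
| 2 | 0.10 | 0.30 | 0.10 |
| 3 | 0.11 | 0.10 | 0.20 |

| $G_2$ | 1 | 2 | 3 |
|---|---|---|---|
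| 1 | 0.11 | 0.50 | 0.12 |
| 2 | 0.50 | 0.12 | **0.30** |
| 3 | 0.40 | 0.55 | 0.40 |

Against a rational responder, the three strategies earn $(0.1,0.3,0.2)$ in $G_1$ and $(0.5,0.3,0.4)$ in $G_2$. The best symmetric equilibria pay $0.3$ and $0.4$, so commitment is valuable in $G_2$. Stackelberg identifiability fails because strategy 2 earns $0.3$ in both situations.

HL's "illusion of control" model has two parameters, $F_1$ and $F_2$. They predict these two payoff vectors whatever the opponent does. Suppose the situation is $G_2$ and entrants believe $F_1$. They play 2 against everyone, and the two parameters agree about strategy 2, so the belief is never corrected. Entrants earn $0.3$ against residents, who earn $0.4$ among themselves. This model does not invade.

Now raise the prediction of $F_1$ at the profile $(2,3)$ to $0.9$. Strategy 2 remains dominant under $F_1$, and strategy 1 under $F_2$.

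- In $G_2$, the parameter $F_2$ is now the only exact fit at each of the profiles $(1,2)$, $(2,3)$ and $(3,3)$ that can arise against a resident. Rare entrants therefore play 1.
- In $G_1$, the parameter $F_1$ is the only exact fit at $(1,3)$ and $(3,3)$, which rules out those profiles. It also sustains the play $(2,2,2)$.

Entrants earn the Stackelberg payoff in both situations, and the model invades.

The repair makes a parameter conspicuously wrong at a profile where it should not be believed, in a direction that preserves its incentives. It works because entrants observe how the residents respond. The proof of Theorem 1 applies this idea at every profile.

## 4 Invading a Rational Society

### 4.1 When Can Some Model Invade?

Consider three conditions on a situation $G$.

- **(C)** *No gain from commitment:* $v_G^*=v_G^{\mathrm{NE}}$.
- **(E)** *Symmetric efficiency:* $e_G=v_G^{\mathrm{NE}}$.
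- **(S)** *No cheap spite:* there is a finite $M>0$ such that, whenever $b\in\mathrm{BR}_G(a)$,
$$v_G^{\mathrm{NE}}-u_G(b,a)\le M\,[v_G^{\mathrm{NE}}-u_G(a,b)].$$

The left side of (S) is the harm to a resident who meets an entrant playing $a$. The bracket on the right is the cost to the entrant.

**Theorem 1.** *Suppose situation identifiability holds.*

1. *If every situation satisfies (C), (E) and (S), then no model invades under any $q$.*
2. *Otherwise, there is a model that invades under every full-support $q$. If (C) fails in some situation, the model can be chosen so that, for all small $\epsilon$, entrants earn $v_G^*$ against residents in every situation and every EZ. This model is finite when $\mathbb A$ is finite.*

HL's Theorem 1(1) obtains an invader when the *pessimistic* Stackelberg payoff exceeds $v_G^{\mathrm{NE}}$ in some situation. Besides situation identifiability, it assumes finitely many strategies, Stackelberg identifiability, and a unique Stackelberg strategy in each situation with a unique rational response in every situation. The pessimistic payoff is at most $v_G^*$, so their hypothesis implies that (C) fails. Theorem 1 therefore gives their conclusion without the additional assumptions.

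The construction attaches a parameter to each pair of a situation and a profile. That parameter is exactly right at its own pair and noticeably wrong at all others, so rare entrants believe it whenever their matches against residents produce that pair. Its remaining entries determine incentives. At an unwanted profile they tell the agent to switch, and at the desired profile they tell her to stay.

When (C) holds everywhere, the entrants' advantage is at most of order $\epsilon$, and more care is needed. A spiteful strategy with a positive cost pays only when entrants are numerous enough. The weights in (1) allow the model to respond to this. We add parameters that fit matches against residents slightly worse and matches among entrants slightly better, so that each can be believed only above its own threshold for $\epsilon$.

Decision problems satisfy all three conditions, in line with HL's observation that they cannot be invaded. So do common-interest games whose maximum payoff is attained at a symmetric profile. The next example shows that neither (E) nor (S) is redundant.

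**Example 1.** Let there be one situation, and consider the row player's payoff matrices

$$
\begin{pmatrix}2&0\\3&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}2&1\\2&0\end{pmatrix}.
$$

The first is a prisoner's dilemma, and only (E) fails. In the second only (S) fails: an entrant who plays strategy 2 against a resident still earns $2$, while the resident earns $1$. Commitment is worthless in both games, yet both can be invaded.

### 4.2 Finite Models and Dogmatic Models

Let $\mathbb A$ be finite. For a nonempty-valued correspondence $\beta:\mathbb A\rightrightarrows\mathbb A$, let $T_G(\beta)$ be the set of plays that are feasible in $G$ and satisfy $a\in\beta(b)$ and $c\in\beta(c)$. Let $\mathcal B$ contain those $\beta$ for which every $T_G(\beta)$ is nonempty. For $\beta\in\mathcal B$, define $g^\beta(\epsilon)\in\mathbb R^{\mathcal G}$ by

$$
g_G^\beta(\epsilon)=\min_{t\in T_G(\beta)}\Delta_G(t,\epsilon).
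$$

**Proposition 1.** *Suppose $\mathbb A$ is finite and situation identifiability holds.*

1. *Suppose there are $G$ and $a\neq b$ with $b\in\mathrm{BR}_G(a)$ such that either $u_G(a,b)>v_G^{\mathrm{NE}}$, or $u_G(a,b)=v_G^{\mathrm{NE}}$ and $u_G(b,a)<e_G$. Then some finite model invades under every full-support $q$. If there are no such $G,a,b$, then no finite model invades under any $q$.*
2. *There is a full-support $q$ under which no singleton model invades if and only if, for some $\bar\epsilon\in(0,1)$, the convex hull of $\{g^\beta(\epsilon):\beta\in\mathcal B,\ 0\le\epsilon\le\bar\epsilon\}$ contains no nonzero nonnegative vector.*

In particular, the prisoner's dilemma of Example 1 can be invaded by an infinite model but by no finite one. The handshake asks entrants to defect against residents and cooperate with each other. In a finite model, a belief that supports this behavior at arbitrarily small shares also supports defection against everyone. That second equilibrium gives the entrants no advantage.

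### 4.3 How Many Parameters Does an Invader Need?

**Definition 3.** Payoffs are *nonbinary* if there is no true distribution $P_s^G$ under which $\pi$ is concentrated on two or fewer values.

Under this condition, the fit of a parameter and the incentives it creates can be chosen separately.

**Theorem 2.** *Suppose situation identifiability holds and payoffs are nonbinary. For any functions $\beta_G:\mathbb A\to\mathbb A$, there is a model $\{F_G:G\in\mathcal G\}$ such that:*

1. *$K_s^G(F_G(s))<K_s^G(F_{G'}(s))$ for every profile $s$ and all $G'\neq G$;*
2. *under $F_G$, the unique best response to each $b$ is $\beta_G(b)$.*

*If, in addition, rational best responses are unique and (C) fails in some situation, then a model with $n$ parameters invades under every full-support $q$.*

At every population share, these entrants act as if they observed $G$ and had the best-response function $\beta_G$. To build the model, we fit each true distribution subject to a common constraint on the mean. With three payoff values, the fitted distributions remain distinct for a suitable value of that mean. They then identify the situation while leaving the agent indifferent, and small perturbations create the desired incentives.

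HL's learning foundation assumes that beliefs converge. For this model convergence can be proved.

**Corollary 1.** *Let $\mathbb A$ be finite. Consider an agent with a full-support prior on the model of Theorem 2, who observes the profile and her consequence after every match. In situation $G$, her posterior on $F_G$ tends to one almost surely, however the profiles depend on past play.*

Theorem 2 can fail with two consequences. Suppose three situations have success probabilities $p_1<p_2<p_3$ at some profile. Adding the inequalities in part 1 for a pair of situations shows that the predictions satisfy $\hat p_1<\hat p_2<\hat p_3$. If $\hat p_2\ge p_3$, then $\hat p_2$ would fit $p_3$ better than $\hat p_3$ does. So $\hat p_2<p_3$, and likewise $\hat p_2>p_1$. Now let the true probabilities be $(0.1,0.2,0.3)$ at $(a,b)$ and $(0.7,0.8,0.9)$ at $(a',b)$. The middle parameter cannot make $a$ a best response to $b$.

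The bound of $n$ parameters for an invader is tight up to a factor of two.

**Theorem 3.** *For every $k\ge2$ there is an environment with four strategies, three consequences and $2k$ equally likely situations in which a model with $k$ parameters invades, but no model with fewer parameters does. The environment has nonbinary payoffs and unique rational best responses, and it satisfies all the hypotheses of HL's Theorem 1(1).*

In the construction, one equilibrium profile should be kept in some situations and abandoned in others. The data from that profile lie on a line, along which the two kinds of situation alternate. Each parameter fits best on an interval of the line, so every alternation requires another parameter.

## 5 Invasion Without Identifiability

We now drop situation identifiability and let $\mathbb A$ be finite. Residents may then hold wrong beliefs, and entrants may be unable to tell two situations apart. For a play $t=(a,b,c)$, write $G\sim_tG'$ if $P^G_{ab}=P^{G'}_{ab}$ and $P^G_{cc}=P^{G'}_{cc}$.

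The residents' best-fitting parameters are those that match their data exactly. Let $\mathcal R_G(a,b)$ be the set of strategies $r$ for which some belief on $\{G':G'\sim_{(b,a,r)}G\}$ makes $r$ a best response to $r$, and $b$ a best response to $a$. Call $(a,b,c)$ *feasible* in $G$ if $\mathcal R_G(a,b)$ is nonempty. Define $\Delta_G$ by (2), with $\max_{r\in\mathcal R_G(a,b)}u_G(r,r)$ in place of $v_G^{\mathrm{NE}}$.

These definitions agree with the earlier ones under situation identifiability. The invasion criterion stated after (2) continues to hold.

**Definition 4.** A *plan* assigns to each $G$ a play $t_G=(a_G,b_G,c_G)$ that is feasible in $G$, with $c_G=a_G$ whenever $a_G=b_G$. A play $t$ is *planned in $G$* if $t=t_{G'}$ for some $G'\sim_tG$. The *value* of the plan is

$$
V(\epsilon)=\sum_Gq_G\min\{\Delta_G(t,\epsilon):t\text{ is planned and feasible in }G\}.
$$

**Theorem 4.** *Suppose $\mathbb A$ is finite and payoffs are nonbinary. Some finite model invades under $q$ if and only if some plan has $V(\epsilon)>0$ for all small $\epsilon>0$. In that case $n|\mathbb A|^2$ parameters suffice.*

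There are finitely many plans, and each value is affine near zero, so the condition is a finite test. The minimum in $V$ reflects the cost of confounding: a play intended for one situation is also sustained wherever it produces the same data. Matches among entrants can remove this cost. They are rare, but the profile $(c,c)$ distinguishes situations in the relation $\sim_t$ just as $(a,b)$ does.

## 6 Concluding Discussion

Under situation identifiability, whether a rational society can be invaded depends only on expected payoffs, through (C), (E) and (S). The distribution of consequences matters for how the invader is built. With nonbinary payoffs, a model with one parameter per situation can reproduce any situation-contingent best-response function.

These results have several limits. First, the absence of an invader is weaker than evolutionary stability in HL's sense, because an entrant may still win in some equilibria. Second, Theorem 1 uses the full freedom in HL's definition of a model. Its parameters may be discontinuous when $\mathbb A$ is a continuum, and its model need not be closed when (C) holds everywhere. We make no claim about learning dynamics under that model. Third, Theorem 4 does not cover binary payoffs or infinite models, and we leave those cases open when identifiability fails.

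# Appendix

## A Omitted Proofs from the Main Text

Let $\rho_s=\frac1n\sum_GP_s^G$. Let $\mathcal Q_s$ be the set of distributions $Q$ with $Q\ge\eta\rho_s$ for some $\eta>0$. Such a $Q$ is a legitimate entry at $s$: its density is positive wherever the true densities are, and $K_s^G(Q)\le\ln(n/\eta)$. Every $w\in I$ is the mean of some member of $\mathcal Q_s$, obtained by mixing a small amount of $\rho_s$ with a distribution of suitable mean.

We write $\|P-Q\|=\sup_E|P(E)-Q(E)|$ and use Pinsker's inequality, $D_{KL}(P\,\|\,Q)\ge2\|P-Q\|^2$.

### A.1 Proof of Theorem 1

*Part 1.* By (C), the bracket in (S) is nonnegative, so one constant $M$ serves for all situations. Take a feasible play and let $x=v_G^{\mathrm{NE}}-u_G(a,b)\ge0$. By (E) and (S), $u_G(c,c)-u_G(b,a)\le Mx$. Hence

$$\Delta_G(t,\epsilon)\le[\epsilon M-(1-\epsilon)]\,x\le0\qquad\text{for }\epsilon\le 1/(1+M).$$

So no model invades.

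*Part 2.* Suppose one of the conditions fails in some situation. Then $|\mathbb A|\ge2$. Let $\bar u=\max_{G,s}u_G(s)$.

**Step 1: there is room above and below the relevant payoffs.** We claim that $\bar u<\bar\pi$ and $\min_Gv_G^{\mathrm{NE}}>\underline\pi$.

Every distribution has $\pi\le\bar\pi$ almost surely, since conditioning on $\{\pi>\bar\pi\}$ would otherwise give a mean above $\bar\pi$. So if $u_G(a,b)=\bar\pi$, then $\pi=\bar\pi$ almost surely under $P^G_{ab}$. True distributions with own strategy $a$ share null sets, so $a$ then earns $\bar\pi$ against every strategy in every situation. Every rational best response earns $\bar\pi$, and (C), (E) and (S) hold everywhere. This contradicts our hypothesis.

If $v_G^{\mathrm{NE}}=\underline\pi$, then every strategy earns $\underline\pi$ against $r_G$. By the same reasoning, all payoffs in all situations equal $\underline\pi$. Again the three conditions hold everywhere, a contradiction.

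Fix $\ell$ with $\underline\pi<\ell<\min_Gv_G^{\mathrm{NE}}$.

**Step 2: high and low entries that fit badly.** We construct constants $\delta>0$ and $\bar K<\infty$, and distributions $H_s,L_s\in\mathcal Q_s$ with uniformly bounded means, such that for all $s$ and $G$:

- (a) $m(H_s)>\bar u$ and $m(L_s)<\ell$;
- (b) $K_s^G(H_s)\le\bar K$ and $K_s^G(L_s)\le\bar K$;
- (c) $P_s^G$ is at distance at least $\delta$ from $H_s$, from $L_s$, and from each $P_s^{G'}$ with $G'\ne G$.

Choose distributions $R_0,\dots,R_n$ with distinct means in $(\bar u,\bar\pi)$. Expected payoffs are bounded. Hence, for some $\eta\in(0,1)$, all the candidates $\eta\rho_s+(1-\eta)R_j$ have means above $\bar u$.

For each $s$, the $n+1$ candidates are at mutual distance at least $2\delta'=(1-\eta)\min_{i\ne j}\|R_i-R_j\|>0$. Each of the $n$ true distributions is at distance less than $\delta'$ from at most one candidate. Let $H_s$ be a candidate at distance at least $\delta'$ from all of them. Its divergences are at most $\ln(n/\eta)$. Construct $L_s$ in the same way from means in $(\underline\pi,\ell)$.

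Finally, $\|P_s^G-P_s^{G'}\|$ is the supremum of $\frac12\int h\,d(P_s^G-P_s^{G'})$ over continuous $h$ with $|h|\le1$. It is therefore lower semicontinuous in $s$. It is positive on the compact set $\mathbb A^2$, so it is bounded away from zero. This gives (c).

**Step 3: basic parameters.** For $s=(a,b)$ and $d\in\mathbb A$, let $F[G,s,d]$ have the following entries:

- $P_s^G$ at $s$;
- $H_{s'}$ at every other profile $s'$ whose own strategy is $d$;
- $L_{s'}$ at every remaining profile $s'$.

If $d\neq a$, then $d$ is strictly dominant under this parameter. The same holds if $d=a$ and $u_G(s)>\ell$.

Call $(G,s)$ the *home* of the parameter. Every parameter used below has a home, and for some $\kappa>0$ each of our two models has the following properties.

- (i) Each parameter has divergence at least $\kappa$ at every pair $(G,s)$ other than its home.
- (ii) Each pair $(G,s)$ is home to a parameter that, in situation $G$, has divergence zero at $s$ and at most $\bar K$ at every profile.

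Consider a play $(a,b,c)$ in $G$. The objective (1) is at most $\epsilon\bar K$ for the parameter in (ii) with home $(G,(a,b))$. It is at least $(1-\epsilon)\kappa$ for any parameter with a different home. From now on let $\epsilon<\kappa/(\kappa+\bar K)$. Then the minimization in (1) reduces to the parameters with home $(G,(a,b))$.

A *target* for $G$ is a profile $s_G=(a_G,b_G)$ with $b_G\in\mathrm{BR}_G(a_G)$ and $u_G(s_G)\ge v_G^{\mathrm{NE}}$. To *install* it, we use one parameter for each home $(G,s)$. For $s=s_G$ we use $F[G,s_G,a_G]$. For any other $s=(a,b)$ we use $F[G,s,d]$ with some $d\ne a$. By strict dominance, $(a_G,b_G,a_G)$ is then the unique play sustained in $G$.

**Step 4: (C) fails in some situation.** In every situation, install a target that attains $v_G^*$. By Step 2, properties (i) and (ii) hold with $\kappa=2\delta^2$. The unique sustained play in each situation is feasible and gives entrants $v_G^*$ against residents.

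As $\epsilon\to0$, the sum $\sum_Gq_G\Delta_G$ tends to $\sum_Gq_G(v_G^*-v_G^{\mathrm{NE}})$, which is positive for every full-support $q$. The model therefore invades. It has $n|\mathbb A|^2$ parameters when $\mathbb A$ is finite.

**Step 5: (C) holds everywhere, but (E) or (S) fails in some $G^*$.** In each $G\neq G^*$, install the target $(r_G,r_G)$, which gives $\Delta_G=0$. It remains to choose the parameters with homes in $G^*$. We drop the index $G^*$ and write $v=v^{\mathrm{NE}}_{G^*}$ and $r=r_{G^*}$.

*A sequence of profiles.* We first find a strategy $c$ with $u(c,c)\ge v$, and profiles $s_k=(a_k,b_k)$ for $k\ge1$, such that $b_k\in\mathrm{BR}(a_k)$, $a_k\neq c$, and

$$
z_k>kx_k\ge0,\qquad\text{where }x_k=v-u(a_k,b_k)\text{ and }z_k=u(c,c)-u(b_k,a_k). \tag{3}
$$

- If (E) fails, choose $c$ with $u(c,c)>v$ and let $s_k=(r,r)$ for all $k$. Here $b_k\neq c$.
- If (E) holds, then (S) fails. Let $c=r$, and let $s_k$ violate (S) with $M=k$. Then $a_k\ne r$, since a best response to $r$ earns $v$ and would give $z_k=0$.

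In both cases the $z_k$ are bounded, so $x_k\to0$.

*Entries with a prescribed divergence.* Consider $K_s((1-\lambda)P_s+\lambda H_s)$ as a function of $\lambda\in[0,1]$. It is convex and lies between $2\lambda^2\delta^2$ and $\lambda\bar K$. It is therefore continuous and strictly increasing on $[0,1/2]$.

For $0<\alpha<\delta^2/2$, let $P_s^+(\alpha)$ be the mixture whose divergence is exactly $\alpha$. Its weight $\lambda$ increases with $\alpha$ and is at most $\sqrt{\alpha/2}/\delta$. By Pinsker's inequality, the mixture is within $\delta/2$ of $P_s$. By (c), its divergence in any other situation is at least $\delta^2/2$. Define $P_s^-(\alpha)$ in the same way using $L_s$.

Fix $\gamma\in(0,\delta^2/2)$ and let $w_k=m(P_{s_k}^+(\gamma/k^2))$. Then $w_k\to v$. Choose $k_0\ge2$ so that $w_k>\ell$ for all $k\ge k_0$. When (E) holds we have $u(c,c)=v$, so we can also require

$$
m(P_{cc}^-(\gamma/2))<w_k<m(P_{cc}^+(\gamma/2))\qquad\text{for all }k\ge k_0. \tag{4}
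$$

From now on, all indices $k$ are at least $k_0$.

*The parameters.* If $s=(a,b)$ is not one of the $s_k$, its home receives a single parameter $F[G^*,s,d]$ with $d\neq a$. If $s$ is one of the $s_k$, its home receives the following modifications of $F[G^*,s,c]$.

- The parameter $F_s^0$ has $P_{cc}^+(\gamma)$ at $(c,c)$.
- For each $k$ with $s_k=s$, the two parameters $F_k^\pm$ have $P_s^+(\gamma/k^2)$ at $s$ and $P_{cc}^\pm(\gamma-\gamma/k)$ at $(c,c)$. If $b_k\neq c$, they also have the low entry at $(c,b_k)$.

These changes concern distinct profiles because $a_k\ne c$. The whole model satisfies (i) and (ii) with $\kappa=\gamma/2$.

Under $F_{s_k}^0$, the strategy $c$ is strictly better than $a_k$ against $b_k$. Indeed, the entry at $(c,b_k)$ is either the high entry or has mean above $u(c,c)\ge v\ge u(s_k)$.

*Every sustained play has $\Delta>0$.* Suppose $(a,b,d)$ is sustained in $G^*$. Then $s=(a,b)$ is one of the $s_k$, and some $F_k^\pm$ with $s_k=s$ minimizes (1).

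If $d\ne c$, then $F_k^\pm$ fits strictly worse than $F_s^0$ at $s$ and no better at $(d,d)$. Hence $d=c$. Put $\tau=\epsilon/(1-\epsilon)$. The objective of $F_k^\pm$ minus that of $F_s^0$ is

$$
(1-\epsilon)\,\gamma\,\phi(k),\qquad\text{where }\phi(k)=\frac1{k^2}-\frac{\tau}{k}.
$$

So $\phi(k)\le0$, that is, $\tau\ge1/k$. By (3), $\Delta=(1-\epsilon)(\tau z_k-x_k)>0$.

*Some feasible play is sustained.* The function $\phi$ is negative for large $k$ and tends to zero. It therefore attains a negative minimum at some $k\ge k_0$. At the feasible play $(a_k,b_k,c)$, both $F_k^+$ and $F_k^-$ minimize (1).

Suppose first that $b_k\ne c$, and let entrants believe $F_k^+$. The entries at $(a_k,b_k)$ and $(c,c)$ have means above $\ell$. All other entries against $b_k$ or $c$ are low. So the play is sustained.

Suppose instead that $b_k=c$. Then (E) holds and (4) applies. Since $\gamma-\gamma/k\ge\gamma/2$, some belief over $F_k^+$ and $F_k^-$ gives $(c,c)$ the expected payoff $w_k$. Against $c$, both $a_k$ and $c$ then earn $w_k>\ell$, and every other strategy earns less than $\ell$. Again the play is sustained.

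Thus, for all small $\epsilon$, an EZ exists and every EZ has a positive advantage under every full-support $q$. ∎

### A.2 Proof of Proposition 1

The following lemma does not use identifiability. It also serves in the proofs of Theorems 3 and 4.

**Lemma A.1.** *Let $\mathbb A$ and $\mathcal F$ be finite, and suppose that EZs exist for all small $\epsilon$. Then there are a plan $(t_G)$ and a sequence $\epsilon_j\to0$ such that $\mathcal F$ sustains each $t_G$ in $G$ at every $\epsilon_j$.*

*Proof.* Take EZs along a sequence of shares tending to zero. Pass to a subsequence on which the plays and the supports of the entrants' beliefs are constant.

Suppose the play in $G$ has the form $(a,a,c)$. Letting $\epsilon_j\to0$ in (1) shows that every parameter in the support minimizes $K_{aa}^G(F(a,a))$. Some belief on that support makes $a$ a best response to $a$. Hence $(a,a,a)$ is sustained at every $\epsilon$. Feasibility does not depend on the third component of a play, so we may replace $(a,a,c)$ by $(a,a,a)$. ∎

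*Part 1.* Suppose there are no $G,a,b$ as in the statement, and consider a play $(a,b,c)$ assigned to $G$ by a plan. If $a=b=c$, then $(a,a)$ is a Nash equilibrium and $\Delta_G\le0$. If $a\ne b$, then either $u_G(a,b)<v_G^{\mathrm{NE}}$, or equality holds and $u_G(b,a)\ge e_G$. In each case $\Delta_G\le0$ for small $\epsilon$. By Lemma A.1, no finite model invades.

Conversely, suppose that $G^*$ and $s=(a,b)$ are as in the statement. If (C) fails somewhere, Theorem 1 gives a finite invader. Otherwise $u_{G^*}(s)=v_{G^*}^{\mathrm{NE}}$ and $u_{G^*}(b,a)<e_{G^*}$. Then (E) or (S) fails in $G^*$, and the entries constructed in Section A.1 are available. Let $c$ attain $e_{G^*}$.

Install the target $s$ in $G^*$ and the target $(r_G,r_G)$ in every other situation. Choose $\alpha\in(0,\delta^2/2)$ so that $w=m(P_s^+(\alpha))$ differs from all the finitely many true expected payoffs. Replace the parameter with home $(G^*,s)$ by one with the following entries:

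- $P_s^+(\alpha)$ at $s$;
- the high entry at $(c,d)$ for every $d\neq b$;
- a member of $\mathcal Q_{bb}$ with mean $w$ at $(b,b)$, if $c=b$;
- the low entry everywhere else.

At $(G^*,s)$, the new parameter has divergence $\alpha$ and all others have divergence at least $2\delta^2$. At any other pair, the parameter at home there is the only exact fit. By finiteness, for small $\epsilon$ the unique minimizer of (1) is always the parameter whose home is the current situation and the profile played against residents.

Under the new parameter, $a$ is a best response to $b$. Because $a\ne b$, the only strategy that is a best response to itself is $c$. Hence $(a,b,c)$ is the unique play sustained in $G^*$, and $\Delta_{G^*}=\epsilon[e_{G^*}-u_{G^*}(b,a)]>0$. Every other situation has $\Delta_G=0$, so the model invades.

*Part 2.* Each singleton induces a nonempty-valued best-response correspondence $\beta$. Every such $\beta$ is induced by a singleton whose entries use two different means in $I$. The singleton invades if and only if $\beta\in\mathcal B$ and $q\cdot g^\beta(\epsilon)>0$ for all small $\epsilon>0$.

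Each $g_G^\beta$ is a minimum of finitely many affine functions, so all of them are affine on some interval $[0,\epsilon_0]$. Let $\Gamma(\bar\epsilon)$ be the convex hull in the statement. It grows with $\bar\epsilon$ and is a polytope for $\bar\epsilon\le\epsilon_0$. No singleton invades under $q$ if and only if $q\cdot g\le0$ on $\Gamma(\bar\epsilon)$ for some $\bar\epsilon\in(0,\epsilon_0]$.

Let $g^1,\dots,g^J$ be the vertices of this polytope. By Farkas' lemma, the inequalities $q\ge(1,\dots,1)$ and $q\cdot g^j\le0$ for all $j$ have a solution if and only if no nonnegative combination of the $g^j$ is nonnegative and nonzero. Rescaling $q$ and the combination gives the result. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Fix a profile $s$. Let $P_1,\dots,P_k$ be the distinct members of $\{P_s^G:G\in\mathcal G\}$, and write $\rho=\rho_s$. A family $Q_1,\dots,Q_k\in\mathcal Q_s$ is *separating* if

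$$D_{KL}(P_i\,\|\,Q_i)<D_{KL}(P_i\,\|\,Q_j)\qquad\text{whenever }i\ne j.$$

A *small perturbation* of $Q\in\mathcal Q_s$ is a measure $Q+h\rho$, where $\int h\,d\rho=0$ and $\sup|h|$ is small. It belongs to $\mathcal Q_s$. Its density differs from that of $Q$ by a factor uniformly close to one, so all divergences change little. When $\pi$ is not $\rho$-almost surely constant, small perturbations can move the mean by any small amount in either direction.

**Lemma A.2.** *Suppose payoffs are nonbinary. Let $W_s$ be the set of $w\in I$ for which some separating family has all its means equal to $w$. Then $W_s$ is open and dense in $I$. For $w\in W_s$, every vector close enough to $(w,\dots,w)$ is the vector of means of a separating family.*

*Proof.* Small perturbations preserve finitely many strict inequalities. This gives openness and the last claim. To prove density, fix $w_0\in I$.

*Case 1: both $\{\pi<w_0\}$ and $\{\pi>w_0\}$ have positive $\rho$-measure.* Take the finite partition generated by:

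- these two sets;
- the preimages under $\pi$ of three disjoint intervals of positive probability;
- one set on which $P_i$ and $P_j$ differ, for each $i\ne j$.

Let $Y_1,\dots,Y_N$ be its cells of positive $\rho$-measure. Put $p_{il}=P_i(Y_l)>0$ and $\pi_l=\mathbb E_\rho[\pi\mid Y_l]$. The vectors $p_i$ are distinct. The numbers $\pi_l$ take at least three values, and $w_0$ lies in $J=(\min_l\pi_l,\max_l\pi_l)$.

For $w\in J$, let $x_i$ maximize $\sum_lp_{il}\ln x_l$ over probability vectors $x$ with $\sum_lx_l\pi_l=w$. A strictly positive vector is feasible and the objective is strictly concave. So $x_i$ is unique and strictly positive. The first-order conditions read

$$p_{il}=x_{il}\,[\nu_i+\lambda_i(\pi_l-w)],$$

and summing over $l$ gives $\nu_i=1$.

Suppose that $x_i=x_j$ for some $i\ne j$. Then $\lambda_i\ne\lambda_j$, since $p_i\ne p_j$, and

$$
\frac{p_{il}}{p_{jl}}=\psi(\pi_l)\ \text{ for all }l,\qquad\text{where }\psi(z)=\frac{1+\lambda_i(z-w)}{1+\lambda_j(z-w)}.
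$$

The map $\psi$ is a nonconstant linear fractional transformation. It is therefore injective, and it is determined by its values at three points. So $p_i$ and $p_j$ determine $\psi$, and hence also $w=\psi^{-1}(1)$. It follows that $x_1,\dots,x_k$ are distinct for all but finitely many $w\in J$.

For any such $w$, let $Q_i=\sum_lx_{il}\,\rho(\cdot\mid Y_l)$. This distribution belongs to $\mathcal Q_s$ and has mean $w$. Since $x_i$ is the unique maximizer, for $j\ne i$ we have

$$
D_{KL}(P_i\,\|\,Q_j)-D_{KL}(P_i\,\|\,Q_i)=\sum_lp_{il}\ln\frac{x_{il}}{x_{jl}}>0.
$$

Thus $W_s$ contains points arbitrarily close to $w_0$.

*Case 2: one of the two sets is null.* By symmetry, suppose that $\rho(\pi>w_0)=0$. Since $\pi$ is not almost surely constant, $m(\rho)<w_0$ and Case 1 applies at $m(\rho)$. It yields a separating family $(Q_i)$ with a common mean below $w_0$.

Because $w_0<\bar\pi$, some distribution $R$ is concentrated on $\{\pi>w_0\}$. Choose $\lambda\in(0,1)$ so that the mixtures $(1-\lambda)Q_i+\lambda R$ have mean $w_0$. Since $R$ is concentrated on a $\rho$-null set, every divergence rises by exactly $-\ln(1-\lambda)$. The mixtures are therefore separating, and $w_0\in W_s$. ∎

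*Proof of Theorem 2.* By situation identifiability, separating families are indexed by situations. Fix $b$ and let $S=\{\beta_G(b):G\in\mathcal G\}$. This set is finite, so Lemma A.2 gives some $w\in\bigcap_{a\in S}W_{ab}$.

For each $a\in S$, let $(F_G(a,b))_G$ be a separating family whose mean is slightly above $w$ when $a=\beta_G(b)$ and equal to $w$ otherwise. For each $a\notin S$, let $(F_G(a,b))_G$ be a separating family with a common mean below $w$. Doing this for every $b$ gives parts 1 and 2.

For the last claim, let $(a_G,b_G)$ attain $v_G^*$ and take $\beta_G\equiv a_G$. By part 1, $F_G$ is the unique minimizer of (1) in $G$. Since rational best responses are unique, the only sustained feasible play is $(a_G,b_G,a_G)$. As $\epsilon\to0$, the sum $\sum_Gq_G\Delta_G$ tends to $\sum_Gq_G(v_G^*-v_G^{\mathrm{NE}})>0$. ∎

*Proof of Corollary 1.* For each profile $s$, draw in advance an i.i.d. sequence from $P_s^G$, and reveal its next term whenever $s$ is played. Fix $G'\ne G$. Along each sequence, the log-likelihood ratio of $F_G$ to $F_{G'}$ is a random walk. Its increments are integrable because divergences are finite, and their mean is positive by part 1 of Theorem 2.

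Almost surely, each of these finitely many walks tends to infinity and is therefore bounded below. At least one profile is played infinitely often. So the total log-likelihood ratio tends to infinity. ∎

### A.4 Proof of Theorem 3

*The environment.* Let $N=2k$, $Z=3(N+2)$, $\mathbb Y=\{-Z,0,Z\}$ and $\pi(y)=y$. For $|w|\le N+2$, define

$$P(w)=\Big(\tfrac13-\tfrac{w}{2Z},\ \tfrac13,\ \tfrac13+\tfrac{w}{2Z}\Big).$$

This distribution has full support and mean $w$. Let $\mathbb A=\{1,2,3,4\}$, and define

$$
U^{\mathrm{odd}}=\begin{pmatrix}0&-N&-N&-N\\-N&N&-N&-N\\-N&-N&-N&N+1\\-N&-N&0&-N\end{pmatrix},\qquad
U^{\mathrm{even}}=\begin{pmatrix}0&0&0&0\\-N&-N&-N&-N\\-N&-N&-N&-N\\-N&-N&-N&-N\end{pmatrix}.
$$

A situation with matrix $U$ and shift $\theta\in(0,1)$ has $P_s^G=P(U(s)+\theta)$. For $j=1,\dots,k$ we include two situations, with shifts $\theta_j=j/(k+1)$ and $\theta_j+\xi$. Both use the matrix that matches the parity of $j$. The number $\xi\in(0,1/(k+1))$ is chosen below.

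In an odd situation, the unique best responses to $1,2,3,4$ are $1,2,4,3$. Net of the shift, $v_G^{\mathrm{NE}}=N$, and the unique Stackelberg strategy is 3, which earns $N+1$. In an even situation, strategy 1 is strictly dominant and is the unique Stackelberg strategy. Net of the shift, $v_G^{\mathrm{NE}}=v_G^*=0$.

Expected payoffs in different situations have different fractional parts. Hence situation identifiability and Stackelberg identifiability both hold.

*A model with $k$ parameters invades.* Apply Theorem 2 to the $k$ situations with shifts $\theta_j$, taking $\beta\equiv3$ for odd $j$ and $\beta\equiv1$ for even $j$. Part 1 of that theorem consists of finitely many strict inequalities, each continuous in the shift. So for small $\xi$, the $j$th parameter is also the unique best fit at every profile in the situation with shift $\theta_j+\xi$. Entrants earn $v_G^*$ against residents in all $2k$ situations, and the model invades.

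*No smaller model invades.* Let $\mathcal F$ be a finite invading model. Every feasible play has $u_G(a,b)-v_G^{\mathrm{NE}}\le1$. This difference equals $-N$ in two cases: when $(a,b)=(1,1)$ in an odd situation, and when $(a,b)\neq(1,1)$ in an even situation.

If either case occurs in even one situation, the average difference is at most $(-N+N-1)/N<0$. So neither kind of feasible play can be sustained along a sequence $\epsilon\to0$. Whether $(1,1,1)$ is sustained does not depend on $\epsilon$. It is therefore sustained in no odd situation. By Lemma A.1, it is sustained in every even situation.

Whether $(1,1,1)$ is sustained at shift $\theta$ depends only on the set of maximizers over $F\in\mathcal F$ of

$$
\Lambda_F(\theta)=\sum_{y}P(\theta)(y)\,\ln F(1,1)(y).
$$

Each $\Lambda_F$ is affine, so the upper envelope $\max_F\Lambda_F$ has at most $|\mathcal F|-1$ kinks.

Suppose a closed interval in $(0,1)$ contains no kink. Then the envelope is affine on a neighborhood of the interval. Any $\Lambda_F$ that touches the envelope at a point of the interval must coincide with it on that neighborhood. So the set of maximizers is constant on the interval.

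Each of the $k-1$ disjoint intervals $[\theta_j+\xi,\theta_{j+1}]$ joins an odd situation to an even one, and so contains a kink. Therefore $|\mathcal F|\ge k$. ∎

### A.5 Proof of Theorem 4

*Necessity.* Suppose a finite model invades, and take the plan and the sequence $\epsilon_j$ from Lemma A.1. The objective (1) at a play $t$ is the same in any two situations related by $\sim_t$. Hence every play that is planned in $G$ is sustained in $G$ at each $\epsilon_j$.

Selecting the worst planned and feasible play in each situation shows that $V(\epsilon_j)>0$ for large $j$. Since $V$ is affine near zero, it is positive for all small $\epsilon>0$.

*Sufficiency.* Fix a plan with positive value for all small $\epsilon$. Then $|\mathbb A|\ge2$. It suffices to construct a model that, for small $\epsilon$, sustains exactly the planned plays in every situation.

By Lemma A.2, there is some $w\in\bigcap_sW_s$. For each $s$, take a separating family with common mean $w$, and let $Q_s^G$ be the member assigned to $P_s^G$. We derive four variants of $Q_s^G$, making all choices depend on $G$ only through $P_s^G$.

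There are three disjoint sets of positive $\rho_s$-measure. So some bounded $h$, not $\rho_s$-almost everywhere zero, satisfies $\int h\,d\rho_s=\int h\pi\,d\rho_s=0$. The function $\lambda\mapsto K_s^G(Q_s^G+\lambda h\rho_s)$ is strictly convex near zero. We can therefore choose two arbitrarily small perturbations of $Q_s^G$ that have mean $w$ and different divergences.

Call the better fit $Q_s^{G,*}$ and the worse fit $Q_s^{G,0}$. Perturb $Q_s^{G,0}$ further to obtain $Q_s^{G,+}$ and $Q_s^{G,-}$, with means above and below $w$. If the perturbations are small enough, then:

- (a) $Q_s^{G,*}$ fits $P_s^G$ strictly better than the other three variants for $G$;
- (b) all four variants for $G$ fit $P_s^G$ strictly better than any variant for a situation $G'$ with $P_s^{G'}\neq P_s^G$.

For each $G$ and $s=(a,b)$, define a parameter $F_{G,s}$ that uses a variant for $G$ at every profile, as follows.

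- At $s$, use variant $*$.
- At a profile $(d,d)\ne s$, use variant $0$ if $(a,b,d)$ is planned in $G$, and variant $-$ otherwise.
- At every remaining profile, use variant $+$ if $a=b$ and $(a,a,a)$ is not planned in $G$. Otherwise use variant $0$.

Fix a situation $G$ and a play $t=(a,b,c)$, and let $s=(a,b)$. The model is finite. So for small $\epsilon$, minimizing (1) amounts to minimizing the divergence at $s$ and breaking ties by the divergence at $(c,c)$.

By (a) and (b), the first stage selects the parameters $F_{G',s}$ with $P_s^{G'}=P_s^G$. Since $\sim_t$ is an equivalence relation, $t$ is planned either in all situations $G'\sim_tG$ or in none. The parameters $F_{G',s}$ for these situations thus have the same entry at $(c,c)$. By (b), they are exactly the minimizers of (1).

Suppose $t$ is planned in $G$. If $a=b$, then $c=a$ by the definition of a plan. So $F_{G,s}$ never uses variant $+$, and all its entries have mean at most $w$. Its entries at $s$ and $(c,c)$ have mean $w$. It therefore sustains $t$.

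Suppose $t$ is not planned in $G$, and consider any minimizer of (1). If $(c,c)\ne s$, its entry at $(c,c)$ has mean below $w$, while all its off-diagonal entries have mean at least $w$. If $(c,c)=s$, its entry at $(c,c)$ has mean $w$, while all its off-diagonal entries have mean above $w$. In both cases, every $d\neq c$ is strictly better than $c$ against $c$, under every minimizer. So $t$ is not sustained.

The model has at most $n|\mathbb A|^2$ parameters. For small $\epsilon$, the plan itself gives an EZ, and the smallest advantage across EZs is $V(\epsilon)>0$. ∎
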